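# CorPath-FL: The Optimal Error of One-Round Private Federated Averaging under Random Dropouts

Claude

*Autonomous unpublished manuscript*

## Abstract

Common randomness lets clients in federated learning add privacy noise that cancels in the aggregate. Dropouts break this cancellation. When a constant fraction of the $n$ clients is lost, known one-round mechanisms, including CorBin-FL, have mean square error (MSE) of order $1/n$, as with independent noise. We determine how far this can be improved in the dropout model of CorBin-FL, where each client is lost independently with a known probability $p$. For $m$-dimensional updates and $(\epsilon,\delta)$-differential privacy of everything the server receives, the optimal MSE is $m\sqrt p/(\epsilon^2n^{3/2})$ up to logarithmic factors. This lies strictly between the local and central rates. The converse allows arbitrary common randomness, encoders and decoders. The rate is attained with messages of polynomial length by CorPath-FL, which aggregates along the paths of a nearly critical random graph. Under pure differential privacy, or with one bit per parameter, the MSE remains of order at least $1/n$. We also find the optimal MSE up to constants, under concentrated differential privacy, when the number of surviving clients lies in a known interval.

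## I. Introduction

In each round of federated learning (FL), a server estimates the average of $n$ client updates, each lying in the unit ball of $\mathbb R^m$. Differential privacy (DP) [1] limits what this reveals about any one update. Up to logarithmic factors, a trusted server attains MSE $m/(\epsilon^2n^2)$, whereas clients that randomize independently attain $m/(\epsilon^2n)$ [2].

Common randomness hidden from the server can close this gap with a single upload. When every client responds, correlated Gaussian noise attains the central rate [3], [4], and a suitable non-Gaussian noise does so under pure DP [5]. The CorBin-FL mechanism of Salehi et al. [6] applies correlation to one-bit messages, by pairing the clients and making the quantization errors in each pair negatively correlated. Its analysis was sharpened in [7].

These gains are fragile under dropouts, since the noise of a missing client no longer cancels that of the others. With $f\le n/2$ dropouts, the overlapping groups of Chan, Shi and Song [8] and the Gaussian mechanism of Vithana et al. [4] give MSE about $f/(\epsilon^2n^2)$ per parameter. The latter work also optimizes over Gaussian noise and linear decoders, for a server that may see all $n$ messages. Secure aggregation repairs dropouts, but uses further rounds [9], [10] or a helper committee [11]. Ad hoc private simultaneous messages protocols [12], [13] compute a sum in one round when *exactly* $k$ unspecified clients respond. If one more client responds, however, the server obtains every $k$-wise sum, and hence every input.

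The dropout analysis of CorBin-FL [6, Theorem 4] assumes independent dropouts at a known rate and uses their randomness in its privacy argument. Its MSE bound is still of order $1/n$. In this work, we ask what the best one-round mechanism achieves under that assumption, with privacy required for the server's entire view. We show that the error is governed by the *uncertainty* in the number of dropouts, which is about $\sqrt{np}$, rather than by their number $np$. To our knowledge, no earlier one-round mechanism without helpers beats the order $1/n$ at a constant dropout rate. The results are as follows.

- Under pure DP, the error that CorBin-FL incurs from broken pairs is a lower bound, with the same constant, for every unbiased mechanism. (Proposition 1)
- We prove a converse for all one-round mechanisms, in terms of the dropout rate, the privacy parameters and the message length. (Theorem 1)
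- We construct CorPath-FL, in which one unit of noise protects a long path of surviving clients. (Algorithm 1 and Theorem 2)
- The optimal MSE under random dropouts is $\tilde\Theta(m\sqrt p/(\epsilon^2n^{3/2}))$. If the number of survivors is known to lie in $[k,k+\Delta]$, the optimal MSE under $\rho$-concentrated DP is $\Theta(\min\{1,m\Delta/(\rho k^2)\})$. (Theorem 3)

*Notation:* We write $[n]=\{1,\dots,n\}$ and $(x)_+=\max\{x,0\}$. The norm $\|\cdot\|$ is Euclidean and logarithms are natural. The constant $c_0>0$ and all constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute. A tilde hides logarithmic factors.

## II. Preliminaries

### A. One-Round Aggregation with Dropouts

Client $i\in[n]$ holds $\mathbf w_i\in\mathbb R^m$ with $\|\mathbf w_i\|\le1$. There is public randomness $R$, which includes the server's coins. There is also common randomness $Z$, which includes the clients' private coins and is hidden from the server. The pair $(R,Z)$ has an arbitrary law and is independent of the inputs. Client $i$ forms one message $Y_i=f_i(\mathbf w_i,Z,R)$.

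Only the messages from a set $\mathcal S\subseteq[n]$ of survivors arrive. The server's view is
$$V_{\mathcal S}=(\mathcal S,R,(Y_i)_{i\in\mathcal S}).$$
It outputs an estimate $\hat{\mathbf w}(V_{\mathcal S})$. As in [4], [6], the target is the survivors' mean $\bar{\mathbf w}_{\mathcal S}$, with $\bar{\mathbf w}_\emptyset=0$. We set
$$\mathrm{err}(\mathbf w,\mathcal S)=\mathbb E\|\hat{\mathbf w}(V_{\mathcal S})-\bar{\mathbf w}_{\mathcal S}\|^2 .$$

A mechanism *uses $b$ bits* if each $Y_i$ is a binary string whose length is determined by $R$ and has expectation at most $b$. The value $b=\infty$ means that messages are unrestricted. Throughout, lost messages never reach the server, and clients do not collude with it.

### B. Privacy and Dropout Models

Two input collections are neighbors if they differ in one client's update. A view is $(\epsilon,\delta)$-DP if its laws $P,P'$ under any two neighbors satisfy $P(\mathcal T)\le e^\epsilon P'(\mathcal T)+\delta$ for all events $\mathcal T$. It is $\rho$-zCDP (zero-concentrated DP) if their Rényi divergence of each order $s>1$ is at most $\rho s$.

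We use three facts from [14].

- Adding $\mathcal N(0,\sigma^2I)$ to a statistic of squared sensitivity at most $2\rho\sigma^2$ is $\rho$-zCDP, and post-processing preserves this.
- $\rho$-zCDP bounds the Kullback–Leibler divergence by $\rho$.
- $\rho$-zCDP implies $(\rho+2\sqrt{\rho\lambda},e^{-\lambda})$-DP for every $\lambda>0$.

*1) Random dropouts:* Each client is lost with probability $p\in(0,1/2]$, independently of everything else. The view, with $\mathcal S$ random, must be $(\epsilon,\delta)$-DP. The MSE is $\sup_{\mathbf w}\mathbb E_{\mathcal S}\,\mathrm{err}(\mathbf w,\mathcal S)$.

*2) The $(k,\Delta)$ window:* Here $k,\Delta\ge1$ and $k+\Delta\le n\le4k$. The view must be $\rho$-zCDP for every fixed $\mathcal S$ with $|\mathcal S|\le k+\Delta$. The MSE is the supremum of $\mathrm{err}(\mathbf w,\mathcal S)$ over all $\mathbf w$ and all $\mathcal S$ with $k\le|\mathcal S|\le k+\Delta$.

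Both definitions cover all received messages jointly. The guarantees in [6] concern either a single transmitted parameter or the aggregate.

### C. The CorBin-FL Mechanism

Let $m=1$ and $\alpha=(e^\epsilon+1)/(e^\epsilon-1)$. In CorBin-FL, client $i$ sends a value in $\{\pm\alpha\}$ with mean $w_i$. The clients are paired uniformly at random, the two values in a pair are negatively coupled, and distinct pairs are independent. The server averages what it receives.

If $k$ clients survive, the expected number of survivors without a partner is $k(n-k)/(n-1)$. On inputs $\pm1$, each has variance $\alpha^2-1$. Their contribution to the MSE is therefore
$$(\alpha^2-1)\frac{n-k}{k(n-1)}.\tag{1}$$
For $k\approx(1-p)n$, this is of order $p/(\epsilon^2n)$ when $\epsilon\le1$.

## III. Limits of Common Randomness under Dropouts

### A. Pure Differential Privacy

Under pure DP, larger groups, longer messages and nonlinear decoders cannot reduce (1).

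**Proposition 1.** *Let $m=1$ and $1\le k<n$. Suppose a mechanism is $(\epsilon,0)$-DP under random dropouts, and is unbiased for every input and every survivor set of size $k$. Then, for some $\mathbf w\in\{\pm1\}^n$, the average of $\mathrm{err}(\mathbf w,\mathcal S)$ over sets of size $k$ is at least (1).*

The proof is in Appendix A. It uses jackknife pseudovalues and a variance decomposition in the spirit of Efron and Stein [15]. A server holding $j>k$ messages can decode every $k$-subset and average the results. Comparing the averages with and without one client gives an estimate of that client's input, which privacy forces to be noisy. The error increments for different $j$ are orthogonal, so their variances add.

### B. The General Converse

Under approximate DP, this argument applies only to values of $j$ that are not too improbable. We combine it with an information bound and a fingerprinting identity [16], [17], which also removes the assumption of unbiasedness.

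**Theorem 1.**

*(a) In the $(k,\Delta)$ window with $0<\rho\le1/4$, every mechanism satisfies*
$$\mathrm{MSE}\ge c_0\min\Big\{1,\frac{m\Delta}{\rho k^2}\Big\}.$$

*(b) Under random dropouts, let $0<\epsilon\le1/4$, $np\ge12$ and $L=\log\frac{\epsilon^2}{6m\delta}\ge27$, with $L=\infty$ if $\delta=0$. Every $(\epsilon,\delta)$-DP mechanism that uses $b\in(0,\infty]$ bits satisfies*
$$\mathrm{MSE}\ge c_0\min\Big\{1,\ \frac{mp}{\epsilon^2n},\ \frac{m\sqrt{pL}}{\epsilon^2n^{3/2}}+\frac m{nb}\Big\}.$$

The proof is in Appendix B. With $k+\Delta=n$, part (a) shows that the dependence on dropouts found in [4] for Gaussian noise is unavoidable for all mechanisms. Part (b) shows that, for fixed $m$, $\epsilon$ and $p$, an MSE of $o(1/n)$ requires both $\delta>0$ and messages of unbounded length.

## IV. The CorPath-FL Mechanism

*1) Overview:* Suppose that every group of $\ell$ clients ran its own masked, noisy summation, readable only if the entire group survives. One noise sample would then protect $\ell$ clients, reducing the MSE by a factor $\ell$. Across the window, the number of readable groups changes by a factor of about $(1+\Delta/k)^\ell$, so $\ell$ can be as large as $k/\Delta$. The difficulty is that a group survives with probability exponentially small in $\ell$, so exponentially many groups are needed.

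CorPath-FL represents the groups implicitly, as paths between terminals in a graph whose edges belong to clients. The surviving subgraph is tuned to be just below the percolation threshold. It then has a few long paths between terminals, and these seldom overlap.

Masking edges by differences of vertex potentials, as in the Benaloh–Rudich secret sharing scheme (see [18]), would reveal the sums $\sum_ef_eu_e$ for flows $f$. Their signs depend on the direction in which each edge is traversed, which its owner does not know. We instead mask a matrix, so that the server learns only the sums $\sum_ef_ef'_eu_e$ for pairs of flows. Taking $f=f'$ removes the signs. Products of linear sharing schemes are familiar from secure computation [19].

*2) The mechanism:* Fix integers $\ell,\lambda$ with $2\le\ell\le k/\Delta$ and $\lambda\ge1$, and let $0<\rho\le1$. Set
$$\tau=8\ell^2,\qquad \nu=\tau^2,\qquad \beta=\frac{1-1/\ell}{(k+\Delta)\nu},\qquad M=k\nu^2\lambda,$$
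$$\sigma^2=\frac{16M\ell}{k\rho},\qquad \Lambda=\lceil10\sigma\ell\nu k\sqrt M\rceil .$$

Each graph has vertex set $[\nu]$, and the first $\tau$ vertices are *terminals*. A *terminal path* is a simple path joining two distinct terminals, with no terminal in its interior. It is *good* if its length is in $[\ell,2\ell]$ and it shares no edge with another terminal path.

---

**Algorithm 1: CorPath-FL**

*Public randomness*

1. Draw $M$ independent graphs. In each graph, every pair of vertices independently becomes an edge owned by client $i$ with probability $\beta$, for each $i\in[n]$. It is absent with probability $1-n\beta$. Write $o(e)$ for the owner of edge $e$.
2. For a graph with edge set $\mathcal E$, orient the edges arbitrarily. Let $\mathbf D\in\{0,\pm1\}^{(\nu-\tau)\times\mathcal E}$ be its incidence matrix with the terminal rows deleted.

*Clients, independently for each graph and each coordinate $h\in[m]$*

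3. Using the common randomness, draw matrices $\mathbf A,\mathbf B,\mathbf C$ of shapes $(\nu-\tau)\times\mathcal E$, $\mathcal E\times(\nu-\tau)$ and $\mathcal E\times\mathcal E$. Their entries are independent and uniform on $\mathbb R/\Lambda\mathbb Z$.
4. The owner of $e$ sets $u_e=w_{o(e),h}+\mathcal N(0,\sigma^2)$, with independent noise for each edge.
5. Define, modulo $\Lambda$,
$$\mathbf F=\mathrm{diag}(\mathbf u)+\mathbf D^\top\mathbf A+\mathbf C,\qquad \mathbf F'=\mathbf B\mathbf D-\mathbf C.$$
The owner of $e$ sends row $e$ of $\mathbf F$ and column $e$ of $\mathbf F'$, with entries rounded to the nearest multiple of $k^{-2}$.

*Server*

6. In each graph, keep the edges owned by survivors and find the good paths of this subgraph.
7. For each good path, with signed indicator vector $\mathbf f$, and each coordinate, compute $\mathbf f^\top(\mathbf F+\mathbf F')\mathbf f$ from the received entries. Take its representative in $[-\Lambda/2,\Lambda/2)$.
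8. Sum these values over all good paths, divide by the total length of the good paths, and project onto the unit ball. Output $0$ if there is no good path.

---

*3) Privacy-utility guarantees:* The following theorem is proved in Appendix C.

**Theorem 2.** *Let $k+\Delta\le n\le4k$. With the parameters above, CorPath-FL has the following properties.*

*(a) Fix a client $i$ and a set $\mathcal S$ with $|\mathcal S|\le k+\Delta$. With probability at least $1-e^{-\lambda}$ over $R$, the view $V_{\mathcal S}$ given $R$ is $\rho$-zCDP for all neighbors that differ in client $i$.*

*(b) For all $\mathbf w$ and all $\mathcal S$ with $k\le|\mathcal S|\le k+\Delta$, we have $\mathrm{err}(\mathbf w,\mathcal S)=O\big(m/(\rho k\ell)\big)$.*

*(c) The mechanism uses $O\big(m\ell^{16}\lambda\log(k\lambda/\rho)\big)$ bits.*

*4) Optimality under client dropouts:* Taking the paths as long as the window permits gives the main result. Its proof is in Appendix D.

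**Theorem 3.**

*(a) In the $(k,\Delta)$ window with $0<\rho\le1/4$, the optimal MSE is*
$$\Theta\Big(\min\Big\{1,\frac{m\Delta}{\rho k^2}\Big\}\Big).$$

*(b) Under random dropouts, let $\epsilon,\delta\in(0,1)$, $\lambda=\lceil\log(3n^2/\delta)\rceil$ and $np\ge108\lambda$. For every integer $\ell$ with $2\le\ell\le\sqrt{n/(75p\lambda)}$, there is an $(\epsilon,\delta)$-DP instance of CorPath-FL with*
$$\mathrm{MSE}=O\Big(\frac{m\lambda}{\epsilon^2n\ell}\Big),\qquad b=O\big(m\ell^{16}\lambda\log(n\lambda/\epsilon)\big).$$
*This range of $\ell$ is nonempty, and its largest element gives*
$$\mathrm{MSE}=O\Big(\frac{m\sqrt p\,\lambda^{3/2}}{\epsilon^2n^{3/2}}\Big).$$

If $\delta\le(\epsilon^2/(6mn))^2$, then $L$ and $\lambda$ are both $\Theta(\log(1/\delta))$. Under the hypotheses of Theorems 1(b) and 3(b), the optimal MSE therefore lies between constant multiples of
$$\frac{m\sqrt p\,\log^{1/2}(1/\delta)}{\epsilon^2n^{3/2}}\qquad\text{and}\qquad\frac{m\sqrt p\,\log^{3/2}(1/\delta)}{\epsilon^2n^{3/2}},$$
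with both expressions capped at $1$.

*5) Communication cost:* Fix $m$, $\epsilon$ and $p$, and let $\delta$ be inverse polynomial in $n$. By Theorems 1(b) and 3(b), a polynomial improvement over the rate $1/n$ is possible if and only if messages may have $n^{\Omega(1)}$ bits. The optimal rate requires $\tilde\Omega(\sqrt n)$ bits, and $\tilde O(n^8)$ bits suffice. We have not optimized the latter exponent, and the construction is not meant to be practical. With one bit per parameter, that is $b=m$, the MSE is $\Omega(p/n)$ in every dimension.

## V. Conclusion and Future Works

Under independent dropouts at a known constant rate, the best one-round private mechanism has MSE $\tilde\Theta(n^{-3/2})$. The order $1/n$ of CorBin-FL and of correlated Gaussian noise can thus be improved by a factor of about $\sqrt n$, and no further. The improvement requires approximate privacy and growing messages.

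Two quantitative gaps remain. Our $(\epsilon,\delta)$ bounds differ by a factor $O(\log(1/\delta))$, and our bounds on the message length differ polynomially. Extending the construction to colluding clients is also open.

## Appendix A: Proof of Proposition 1

We begin with an identity that is also used in Appendix B. Let $\mathbf X_1,\dots,\mathbf X_n\in\{\pm1\}^m$ be random and independent of $(R,Z)$. Run the mechanism on $\mathbf w_i=\mathbf X_i/\sqrt m$. Fix $k\ge1$, and for $|\mathcal S|\ge k$ define
$$\mathbf H_{\mathcal S}=\frac{\sqrt m}{\binom{|\mathcal S|}k}\sum_{\mathcal T\subseteq\mathcal S,\ |\mathcal T|=k}\hat{\mathbf w}(V_{\mathcal T}),\qquad \boldsymbol\xi_{\mathcal S}=\mathbf H_{\mathcal S}-\bar{\mathbf X}_{\mathcal S}.$$
Then $\mathbf H_{\mathcal S}$ is a function of $V_{\mathcal S}$, and $\boldsymbol\xi_{\mathcal S}$ is the average of $\boldsymbol\xi_{\mathcal T}$ over the $k$-subsets $\mathcal T$ of $\mathcal S$.

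Let $\pi$ be an independent uniform permutation of $[n]$. Put $\mathcal S_j=\{\pi(1),\dots,\pi(j)\}$ and $a_j=\mathbb E\|\boldsymbol\xi_{\mathcal S_j}\|^2$. The quantity $a_k/m$ is the mechanism's error averaged over the inputs and over sets of size $k$. We may assume it is finite. For $k<j\le n$, define
$$\hat{\mathbf X}_j=j\mathbf H_{\mathcal S_j}-(j-1)\mathbf H_{\mathcal S_{j-1}}.$$

**Lemma 1.** *For $k<j\le n$, we have $a_j\le a_{j-1}$ and*
$$\mathbb E\|\hat{\mathbf X}_j-\mathbf X_{\pi(j)}\|^2=a_j+(j-1)^2(a_{j-1}-a_j).\tag{2}$$

*Proof.* Given $(\mathbf X,R,Z,\mathcal S_j)$, the set $\mathcal S_{j-1}$ is obtained by deleting a uniform element of $\mathcal S_j$. The increment $\boldsymbol\xi_{\mathcal S_{j-1}}-\boldsymbol\xi_{\mathcal S_j}$ thus has conditional mean zero. It is therefore orthogonal to $\boldsymbol\xi_{\mathcal S_j}$, and its second moment is $a_{j-1}-a_j$. Finally,
$$\hat{\mathbf X}_j-\mathbf X_{\pi(j)}=\boldsymbol\xi_{\mathcal S_j}-(j-1)(\boldsymbol\xi_{\mathcal S_{j-1}}-\boldsymbol\xi_{\mathcal S_j}).\qquad\square$$

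Now let $m=1$, and let the $X_i$ be independent uniform signs. The event $\mathcal S=[n]$ has positive probability, which does not depend on the inputs. Hence $V_{[n]}$ is $(\epsilon,0)$-DP.

Let $P_\pm$ be the law of $(\pi,V_{[n]})$ given $X_{\pi(j)}=\pm1$. Privacy gives $|P_+-P_-|\le(P_++P_-)/\alpha$ as measures. Unbiasedness gives $\mathbb E[\hat X_j\mid X,\pi]=X_{\pi(j)}$. Therefore
$$1=\tfrac12\int\hat X_j\,d(P_+-P_-)\le\mathbb E|\hat X_j|/\alpha .$$
The left side of (2) equals $\mathbb E\hat X_j^2-1$, so it is at least $\alpha^2-1$. Rearranging,
$$a_{j-1}\ge\frac{j(j-2)a_j+\alpha^2-1}{(j-1)^2}.$$
Start from $a_n\ge0$ and use the identity $(n-j)(j-2)+n-1=(j-1)(n-j+1)$. Downward induction gives
$$a_j\ge(\alpha^2-1)\frac{n-j}{j(n-1)},\qquad k\le j\le n.$$
Taking $j=k$ proves the proposition. $\blacksquare$

## Appendix B: Proof of Theorem 1

We keep the notation of Appendix A. Draw $\boldsymbol\theta$ uniformly from $[-1,1]^m$. Given $\boldsymbol\theta$, let all the signs $X_{i,h}$ be independent, with means $\theta_h$.

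For a fixed set $\mathcal S$, let $I_{i,\mathcal S}=I(\mathbf X_i;V_{\mathcal S}\mid\boldsymbol\theta,\mathbf X_{-i})$. Define
$$J_j=\frac1j\operatorname*{avg}_{|\mathcal S|=j}I(\mathbf X;V_{\mathcal S}\mid\boldsymbol\theta),\qquad J'_j=\operatorname*{avg}_{|\mathcal S|=j,\ i\in\mathcal S}I_{i,\mathcal S}.$$
Note that $I_{i,\mathcal S}=0$ for $i\notin\mathcal S$. The chain rule and conditional independence of the inputs then give $J_j\le J'_j$. By data processing, $J'_j$ is nondecreasing in $j$.

**Lemma 2.** *Let $1\le k<K\le n$ and $0<y\le m/4$. If $J_j\le y$ for all $k<j\le K$, then*
$$\frac{a_k}m\ge\frac1{2000}\min\Big\{1,\frac{m(K-k)}{yK^2}\Big\}.$$

*Proof.* We may assume $a_k\le m/2000$. For fixed $\mathcal S$, differentiating the law of the inputs gives
$$(1-\theta_h^2)\,\partial_{\theta_h}\mathbb E[H_{\mathcal S,h}\mid\boldsymbol\theta]=\mathbb E\Big[H_{\mathcal S,h}\sum_{i\in\mathcal S}(X_{i,h}-\theta_h)\Bigm|\boldsymbol\theta\Big].$$
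Integrating by parts and summing over $h$ yields the fingerprinting identity
$$\mathbb E\Big\langle\sum_{i\in\mathcal S}(\mathbf X_i-\boldsymbol\theta),\mathbf H_{\mathcal S}\Big\rangle=2\,\mathbb E\langle\boldsymbol\theta,\mathbf H_{\mathcal S}\rangle .$$

Fix $k<j\le K$. Given $(\boldsymbol\theta,\pi)$, the vector $\mathbf X_{\pi(j)}-\boldsymbol\theta$ is centered and independent of $\mathbf H_{\mathcal S_{j-1}}$. Given $\mathcal S_j$, the index $\pi(j)$ is uniform on $\mathcal S_j$. Since $\mathbb E\|\boldsymbol\theta\|^2=m/3$ and $a_j\le a_k$, we obtain
$$\mathbb E\langle\mathbf X_{\pi(j)}-\boldsymbol\theta,\hat{\mathbf X}_j-\boldsymbol\theta\rangle=2\,\mathbb E\langle\boldsymbol\theta,\mathbf H_{\mathcal S_j}\rangle\ge\frac{2m}3-2\sqrt{\frac{ma_j}3}\ge0.64\,m.\tag{3}$$

Next, apply Pinsker's inequality to each sign, and use superadditivity of mutual information over independent inputs. This gives
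$$\mathbb E\big\|\mathbb E[\mathbf X_{\pi(j)}\mid\boldsymbol\theta,\pi,V_{\mathcal S_j}]-\boldsymbol\theta\big\|^2\le2J_j\le2y.$$
The vector $\hat{\mathbf X}_j-\boldsymbol\theta$ is a function of $(\boldsymbol\theta,\pi,V_{\mathcal S_j})$. By (3) and Cauchy–Schwarz, its root mean square norm is at least $0.64m/\sqrt{2y}$. The root mean square norm of $\mathbf X_{\pi(j)}-\boldsymbol\theta$ is $\sqrt{2m/3}\le m/\sqrt{6y}$. Since $0.64/\sqrt2-1/\sqrt6>1/25$, the triangle inequality gives
$$\mathbb E\|\hat{\mathbf X}_j-\mathbf X_{\pi(j)}\|^2\ge\frac{m^2}{625y}.$$

Dividing (2) by $(j-1)^2$ and summing over $j$, we conclude that
$$\frac{m^2(K-k)}{625\,yK^2}\le a_k\sum_{j\ge2}\frac1{(j-1)^2}+a_k\le3a_k.\qquad\square$$

*Proof of part (a).* For $|\mathcal S|\le k+\Delta$, zCDP and convexity of the Kullback–Leibler divergence give $I_{i,\mathcal S}\le\rho$. Apply Lemma 2 with $y=\rho$ and $K=k+\Delta\le4k$. $\blacksquare$

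For part (b), we adapt the usual information bound for approximate DP (compare [20]) so that it holds conditionally on rare survivor counts. Let $N=|\mathcal S|$.

**Lemma 3.** *If a mechanism is $(\epsilon,\delta)$-DP under random dropouts, $\epsilon\le1$ and $n/2\le K\le n$, then*
$$J'_K\le\epsilon^2+\frac{6m\delta}{P(N\ge K)}.$$

*Proof.* Fix $i$ and condition on $(\boldsymbol\theta,\mathbf X_{-i})$. Let $q$ be the law of $\mathbf X_i$. Let $P_x$ be the law of the view, including the random set $\mathcal S$, when $\mathbf X_i=x$. Put $Q=\sum_xq(x)P_x$ and $r_x=dP_x/dQ\le1/q(x)$. Privacy gives
$$\int(r_x-e^\epsilon)_+\,dQ\le\delta,\qquad\int(e^{-\epsilon}-r_x)_+\,dQ\le\delta.\tag{4}$$

Let $\psi(r)=r\log r-r+1$. We have $\psi(r)\le(r-1)^2$, $\psi(e^\epsilon)\le\epsilon^2$ and $\psi'(r)=\log r$. Using the first fact when $r_x\le1$ and the other two when $r_x>1$, we get
$$\psi(r_x)\le\epsilon^2+2(e^{-\epsilon}-r_x)_++(r_x-e^\epsilon)_+\log\frac1{q(x)}.\tag{5}$$

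The law of $\mathcal S$ does not depend on $x$, so $r_x$ is also the likelihood ratio conditional on $\mathcal S$. Thus $I_{i,\mathcal S}$ is the average, over $(\boldsymbol\theta,\mathbf X_{-i})$, of $\sum_xq(x)\mathbb E_Q[\psi(r_x)\mid\mathcal S]$. The entropy of $q$ is at most $m$. Hence (4) and (5) give
$$\mathbb E_{\mathcal S}(I_{i,\mathcal S}-\epsilon^2)_+\le2\delta+m\delta\le3m\delta.$$
Summing over $i$, we obtain
$$\sum_jP(N=j)\,j\,(J'_j-\epsilon^2)_+\le3mn\delta.$$
Keep only the terms with $j\ge K$, for which $j\ge n/2$ and $J'_j\ge J'_K$. $\square$

*Proof of part (b).* We use the following reverse Chernoff bound [21]. If $F\sim\mathrm{Bin}(n,p)$, $p\le1/2$, $0<\gamma\le1/2$ and $\gamma^2np\ge3$, then
$$P(F\le(1-\gamma)np)\ge e^{-9\gamma^2np}.$$

Set
$$t=\min\{np/2,\sqrt{npL}/3\},\qquad K=\lceil n(1-p)+t\rceil.$$
The hypotheses give $t^2\ge3np$. Taking $\gamma=t/(np)$, we find that $P(N\ge K)$ is positive and at least $e^{-L}$. Lemma 3 then gives $J_j\le2\epsilon^2$ for all $j\le K$.

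Cantelli's inequality gives $P(N>n(1-p)+t/2)\le4/7$. Also $P(N=0)\le2^{-24}$, since $n\ge24$. Thus $N\in[1,n(1-p)+t/2]$ with probability at least $1/3$. Some $k$ in this interval therefore has $a_k/m\le3\,\mathrm{MSE}$. Fix this $k$. Since $K-k\ge t/2$, Lemma 2 yields
$$\mathrm{MSE}=\Omega\Big(\min\Big\{1,\frac{mt}{\epsilon^2n^2}\Big\}\Big).\tag{6}$$
This is the claim without the term $m/(nb)$. If $b>mK/16$, that term is at most $32/n^2\le mt/(\epsilon^2n^2)$, and (6) suffices.

Suppose instead that $b\le mK/16$. One additional message has entropy at most $b$ given $R$, so
$$(j+1)J_{j+1}\le jJ_j+b.$$
Let $s=\min\{n-K,\lceil\epsilon^2K/b\rceil\}$, and note that $n-K\ge np/3\ge4$. For all $j\le K+s$,
$$J_j\le2\epsilon^2+\frac{sb}K\le y:=3\epsilon^2+\frac bK\le\frac m4 .$$
Lemma 2, with $K+s$ in place of $K$, gives $\mathrm{MSE}=\Omega(\min\{1,ms/(yn^2)\})$. There are two cases.

- If $s=\lceil\epsilon^2K/b\rceil$, then $y\le4sb/K$, so $ms/(yn^2)\ge m/(8nb)$.
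- Otherwise $s=n-K$ and $b/K<\epsilon^2$, so $ms/(yn^2)\ge mp/(12\epsilon^2n)$.

Combining these bounds with (6) proves part (b). $\blacksquare$

## Appendix C: Proof of Theorem 2

Fix $\mathcal S$ with $s=|\mathcal S|\in[k,k+\Delta]$. In each of the $M$ graphs, the surviving subgraph $G$ is an Erdős–Rényi graph with edge probability $\mu/\nu$, where $\mu=s\beta\nu$. Since $\ell\Delta\le k$,
$$\frac{\ell-1}{\ell+1}\le\mu\le1-\frac1\ell .$$
Consequently, using $\ell\ge2$,
$$\sum_{a\ge1}\mu^a\le\ell,\qquad\sum_{a\ge1}a\mu^a\le\ell^2,\qquad\mu^{2\ell}\ge\frac1{81}.\tag{7}$$
Given the edge set $\mathcal E_{\mathcal S}$ of $G$, the owners of its edges are independent and uniform on $\mathcal S$.

### Privacy

The view of a set is a function of the view of any superset. It therefore suffices to treat $s=k+\Delta$. We may also assume $i\in\mathcal S$, since otherwise the view does not depend on $\mathbf w_i$.

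Merge the terminals of $G$ into one vertex, obtaining a multigraph $G^*$. Its *core* consists of the edges that lie on a cycle, where loops and pairs of parallel edges count as cycles. Partition the core into *chains* by placing two edges in the same chain whenever they meet at a vertex of core degree two. Let $\Pi$ be the orthogonal projection on $\mathbb R^{\mathcal E_{\mathcal S}}$ that averages a vector over each chain and sets it to zero outside the core.

**Lemma 4.** *Given $R$ and $\mathcal S$, the entries received for one graph and one coordinate are distributed as a post-processing of $\Pi\mathbf u$.*

*Proof.* Rounding is a post-processing, so we ignore it. The mask $C_{e,e'}$ appears only in $F_{e,e'}$ and $F'_{e,e'}$. If just one of these entries is received, it is uniform and independent of the rest of the view. If both are received, they form a uniform pair subject to their sum. The received entries can therefore be simulated from
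$$\mathrm{diag}(\mathbf u)+\mathbf D^\top\mathbf A+\mathbf B\mathbf D\pmod\Lambda,\tag{8}$$
where all edge indices are now restricted to $\mathcal E_{\mathcal S}$.

The real kernel of $\mathbf D$ is the space of circulations of $G^*$. Circulations vanish outside the core. At a vertex of core degree two, their values on the two edges agree up to a sign fixed by the orientations. So for $\mathbf f,\mathbf f'\in\ker\mathbf D$, the vector $(f_ef'_e)_e$ is constant on each chain and zero elsewhere. It is therefore orthogonal to $\mathbf u-\Pi\mathbf u$.

Let $\mathbf U=\mathrm{diag}(\mathbf u-\Pi\mathbf u)$, and let $\mathbf P$ be the orthogonal projection onto $\ker\mathbf D$. We have shown that $\mathbf P\mathbf U\mathbf P=0$. Since $I-\mathbf P$ is symmetric and has the same range as $\mathbf D^\top$,
$$\mathbf U=(I-\mathbf P)\mathbf U+\mathbf P\mathbf U(I-\mathbf P)=\mathbf D^\top\mathbf A'+\mathbf B'\mathbf D$$
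for some real matrices $\mathbf A',\mathbf B'$.

The matrix $\mathbf D$ has integer entries, so this identity may be reduced modulo $\Lambda$. Given $\mathbf u$, shifting the uniform masks by $\mathbf A'$ and $\mathbf B'$ preserves their law. Hence replacing $\mathbf u$ by $\Pi\mathbf u$ does not change the law of (8). $\square$

Let $n_{i,\mathcal C}$ be the number of edges of chain $\mathcal C$ owned by client $i$, and define
$$\kappa_i=\big\|\Pi\mathbf 1_{\{e:\,o(e)=i\}}\big\|^2=\sum_{\mathcal C}\frac{n_{i,\mathcal C}^2}{|\mathcal C|}\in[0,\nu^2].$$

**Lemma 5.** $\mathbb E\kappa_i\le4\ell/k$.

*Proof.* Every cycle of $G^*$ comes from a cycle or a terminal path of $G$. The expected number of cycles of length $a$ in $G^*$ is therefore at most
$$\Big(\frac{\nu^a}{2a}+\frac{\tau^2\nu^{a-1}}2\Big)\Big(\frac\mu\nu\Big)^a\le\mu^a.$$
By (7), the expected number of cycles is at most $\ell$, and the expected number of core edges is at most $\ell^2$.

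There are at most three times as many chains as cycles. To see this, consider a component of the core. If it is a cycle, it forms one chain. Otherwise, suppressing its vertices of degree two leaves a connected multigraph of minimum degree at least three, whose edges are the chains. If this multigraph has $x$ edges, it has at most $2x/3$ vertices, and hence at least $x/3$ independent cycles.

Given $G$, we have $n_{i,\mathcal C}\sim\mathrm{Bin}(|\mathcal C|,1/s)$. Since $\ell\le k\le s$,
$$\mathbb E\kappa_i\le\mathbb E\sum_{\mathcal C}\Big(\frac1s+\frac{|\mathcal C|}{s^2}\Big)\le\frac{3\ell}s+\frac{\ell^2}{s^2}\le\frac{4\ell}k.\qquad\square$$

By the Chernoff bound, the sum of $\kappa_i$ over the $M$ independent graphs exceeds $8M\ell/k$ with probability at most
$$\exp\Big(-\frac{4M\ell}{3k\nu^2}\Big)\le e^{-\lambda}.$$
Fix $R$ outside this event. The vectors $\Pi\mathbf u$, over all graphs and coordinates, form a Gaussian mechanism with variance $\sigma^2$ on the ranges of the projections. A change of $\mathbf w_i$ has norm at most $2$. The squared sensitivity is thus at most $32M\ell/k=2\rho\sigma^2$. Together with Lemma 4, this proves part (a).

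### Accuracy

**Lemma 6.** *The expected number of good paths in $G$ is at least $\ell/648$.*

*Proof.* Fix $a\in[\ell,2\ell]$. We have $\binom\tau2\ge\nu/3$ and
$$\Big(1-\frac{\tau+2\ell}\nu\Big)^{2\ell}\ge1-\frac{4\ell}\tau\ge\frac34.$$
By (7), the expected number of terminal paths of length $a$ is therefore at least
$$\binom\tau2(\nu-\tau-2\ell)^{a-1}\Big(\frac\mu\nu\Big)^a\ge\frac{\mu^a}4\ge\frac1{324}.$$

Condition on the presence of one such path $\mathcal P$. Suppose a different terminal path shares an edge with $\mathcal P$. Since $a\ge2$, it visits an interior vertex of $\mathcal P$. At some such vertex it must use an edge outside $\mathcal P$, or it would equal $\mathcal P$. Follow it along that edge until it first reaches a terminal or a vertex of $\mathcal P$.

This produces a path that is edge-disjoint from $\mathcal P$. It has at most $2\ell$ possible starting vertices and at most $2\ell+\tau\le2\tau$ possible final vertices. The conditional probability that such a path exists is at most
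$$2\ell\cdot2\tau\sum_{j\ge1}\nu^{j-1}\Big(\frac\mu\nu\Big)^j\le\frac{4\ell^2}\tau=\frac12 .$$
Thus each length $a$ contributes at least $1/648$ good paths in expectation. Summing over $a$ proves the lemma. $\square$

Let $T$ be the number of good paths in all $M$ graphs. Each graph contributes at most $\nu^2$, so $\mathrm{Var}\,T\le\nu^2\,\mathbb ET$. Chebyshev's inequality and Lemma 6 give
$$P\Big(T<\frac{M\ell}{1296}\Big)\le\frac{4\nu^2}{\mathbb ET}\le\frac{2592}{k\ell}.\tag{9}$$

The signed indicator $\mathbf f$ of a terminal path $\mathcal P$ satisfies $\mathbf D\mathbf f=0$. Hence, before rounding,
$$\mathbf f^\top(\mathbf F+\mathbf F')\mathbf f=\sum_{e\in\mathcal P}u_e\pmod\Lambda .$$

First suppose the server had these sums exactly, as real numbers. The good paths are edge-disjoint and are determined by the surviving edge sets. Given those sets, the estimate before projection is an average of at least $\ell T$ independent vectors. Each vector has mean $\bar{\mathbf w}_{\mathcal S}$ and total variance at most $1+m\sigma^2\le2m\sigma^2$, since $\sigma\ge1$. When $T\ge M\ell/1296$, the conditional MSE is at most
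$$\frac{2592\,m\sigma^2}{M\ell^2}=O\Big(\frac m{\rho k\ell}\Big).\tag{10}$$

Next consider rounding. Each path sum uses at most $8\ell^2$ rounded entries, so it changes by at most $8\ell^2/k^2\le8$. Each coordinate of the estimate then changes by at most $8\ell/k^2$. The squared norm of this change is at most $64m/(k\ell)$.

Finally consider wrap-around. In one coordinate, an exact path sum has second moment at most $4\ell^2+2\ell\sigma^2\le6\ell^2\sigma^2$, given $R$. There are at most $mM\nu^2$ such sums. The probability that any of them has magnitude at least $\Lambda/4$ is at most
$$mM\nu^2\cdot\frac{96\ell^2\sigma^2}{\Lambda^2}\le\frac m{k^2}.\tag{11}$$
Outside this event there is no wrap-around, because $\Lambda/4+8<\Lambda/2$.

Projection onto the unit ball does not increase the error, and it bounds the squared error by $4$ on the events in (9) and (11). Combining (9)–(11) with the rounding bound proves part (b).

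### Message Length

In one graph, let $\mathcal E_i$ be the set of edges owned by client $i$. Then $\mathbb E|\mathcal E_i|\le\nu/(2k)$ and, since $n\le4k$, $\mathbb E|\mathcal E|\le2\nu$. The expected number of entries that the client sends per graph and coordinate is
$$2\,\mathbb E\big[|\mathcal E_i||\mathcal E|\big]\le2\,\mathbb E|\mathcal E_i|\,(1+\mathbb E|\mathcal E|)\le\frac{3\nu^2}k .$$
The expected total is at most $3m\nu^4\lambda=O(m\ell^{16}\lambda)$ entries. Each takes $\lceil\log_2(\Lambda k^2)\rceil=O(\log(k\lambda/\rho))$ bits. This proves part (c). $\blacksquare$

## Appendix D: Proof of Theorem 3

*Part (a).* The lower bound is Theorem 1(a). For the upper bound, the constant output $0$ has MSE at most $1$. If $\Delta>k/2$, let each client add independent $\mathcal N(0,(2/\rho)I)$ noise. Averaging then gives MSE at most $2m/(\rho k)\le4m\Delta/(\rho k^2)$.

If $\Delta\le k/2$, use CorPath-FL with $\ell=\lfloor k/\Delta\rfloor$ and $\lambda=3n$. Call $R$ bad if the conclusion of Theorem 2(a) fails for some pair $(i,\mathcal S)$. This has probability at most $n2^ne^{-3n}\le n^{-2}$. When $R$ is bad, let the clients send nothing and the server output $0$.

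The modified mechanism is $\rho$-zCDP for every $R$ and every $\mathcal S$ with $|\mathcal S|\le k+\Delta$. Since $R$ is independent of the inputs, it is also $\rho$-zCDP with $R$ random. By Theorem 2(b), its MSE is
$$O\Big(\frac m{\rho k\ell}\Big)+n^{-2}=O\Big(\frac{m\Delta}{\rho k^2}\Big).$$

*Part (b).* Let $t=\sqrt{3np\lambda}$, so that $18\le t\le np/6\le n/12$. Choose
$$k=\lceil n(1-p)-t\rceil,\qquad k+\Delta=\lfloor n(1-p)+t\rfloor,\qquad\rho=\frac{\epsilon^2}{9\lambda}.$$
Then $k\ge5n/12$, $1\le\Delta\le2t$ and $k+\Delta\le n$. Moreover,
$$\frac k\Delta\ge\frac n{5t}=\sqrt{\frac n{75p\lambda}}\ge2.$$
Thus the stated range of $\ell$ is nonempty, and Theorem 2 applies throughout it. By the Chernoff bound, each of the events $|\mathcal S|<k$ and $|\mathcal S|>k+\Delta$ has probability at most $e^{-\lambda}$.

Consider neighbors that differ in client $i$. The pair $(\mathcal S,R)$ has the same law under both. Except with probability $2e^{-\lambda}$ over this pair, the conditional views satisfy the $\rho$-zCDP bound. Since $\rho+2\sqrt{\rho\lambda}\le\epsilon$, they then satisfy the $(\epsilon,e^{-\lambda})$-DP bound. The mechanism is therefore $(\epsilon,3e^{-\lambda})$-DP, and $3e^{-\lambda}\le\delta$.

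The squared error is always at most $4$, and $e^{-\lambda}\le n^{-2}$. Theorem 2(b) gives
$$\mathrm{MSE}\le O\Big(\frac m{\rho k\ell}\Big)+8e^{-\lambda}=O\Big(\frac{m\lambda}{\epsilon^2n\ell}\Big).$$
The message length follows from Theorem 2(c). Taking $\ell=\lfloor\sqrt{n/(75p\lambda)}\rfloor$ gives the last claim. $\blacksquare$
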